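# The optimal radius in the proximal extremal principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two closed sets at distance one in a Banach space. We ask for balls of radius $r$ that touch them, within a fixed distance of any prescribed minimizing sequence, with asymptotically opposite unit normals. For every space with a Gâteaux differentiable norm, the supremum of the admissible radii is $0$, $1/2$ or $1$. It is positive exactly when the space is reflexive and the norm is Kadec. It is then $1/2$ if the unit ball has approximate edges, and $1$ otherwise. In particular, $1/2$ is optimal for every locally uniformly convex and Fréchet differentiable norm on a reflexive space that is not superreflexive, and for one such norm on $\ell_2$.

*Mathematics subject classification*: primary 49J52; secondary 46B20, 41A65.

*Keywords and phrases*: proximal normal, extremal principle, Kadec norm, superreflexive space.

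## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$. The closed unit balls are $\mathbb B$ and $\mathbb B^*$, and $\mathbb B_\delta(u)=u+\delta\mathbb B$. We write $d_\Omega$ for the distance function of a non-empty closed set $\Omega$. A norm is *smooth* if it is Gâteaux differentiable off the origin. It is *Kadec* if weak convergence of a sequence, together with convergence of the norms to the norm of the limit, implies norm convergence.

Mordukhovich and Shao [12] characterized Asplund spaces by the extremal principle for Fréchet normals. Wang [13] proved that, for a locally uniformly convex and Fréchet differentiable norm, the principle holds with proximal normals exactly when $X$ is reflexive. The usual proof of an extremal principle shifts the two sets apart and then works near an almost closest pair of points. That second step is a separation theorem of independent interest; see Zheng and Ng [14] and Bui and Kruger [2].

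A proximal normal comes from a ball touching the set, and [13] gives no information on the size of the balls. We determine how large they can be in the separated form of the principle. Let the sets be at distance one. If the distance is attained, balls of radius one work. For a minimizing sequence the answer depends on the norm.

In a reflexive Kadec space, any radii with $r_1+r_2<1$ are admissible, with no further assumption on the norm. Our main construction shows that this bound is sharp for every smooth norm whose ball has *approximate edges*, a condition defined in Section 3. All reflexive spaces that are not superreflexive have them, and so do some norms on $\ell_2$ satisfying the hypotheses of [13]. In a reflexive Kadec space without approximate edges, both radii can be taken arbitrarily close to one. Thus, for smooth norms, the optimal common radius takes only the values $0$, $1/2$ and $1$.

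The case of the value $0$ is a variant of the Lau–Konjagin theorem [1, 9, 10]. The new content is the division of reflexive Kadec spaces between the values $1/2$ and $1$.

## 2. Proximal normals of a given radius

For $a\in\Omega$ and $r>0$, let $N^r(a;\Omega)$ be the set of unit functionals $a^*$ for which some $u\in X$ satisfies
$$\|u-a\|=d_\Omega(u)=\langle a^*,u-a\rangle=r .$$
We call $u$ a *centre* for $a^*$. The union of these sets over $r>0$ consists of the unit proximal normal functionals of [13]. Moving $u$ towards $a$ shows that $N^r(a;\Omega)$ grows as $r$ decreases. If the norm is smooth and $a^*\in N^r(a;\Omega)$, then differentiating the norm at $u-a$ gives
$$\langle a^*,w\rangle\le0\quad\text{whenever } a+\lambda w\in\Omega\text{ for all small }\lambda>0. \tag{2.1}$$

Let $\Omega_1,\Omega_2$ be closed sets at distance one; other positive distances reduce to this by scaling. A sequence $(a_n,b_n)\in\Omega_1\times\Omega_2$ is *minimizing* if $\|a_n-b_n\|\to1$. Given $r_1,r_2,\Lambda>0$, put
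$$e(a,b)=\inf\left\{\|a^*+b^*\|\ \middle|\ \begin{array}{ll}a^*\in N^{r_1}(a';\Omega_1),& a'\in\Omega_1\cap\mathbb B_\Lambda(a),\\ b^*\in N^{r_2}(b';\Omega_2),& b'\in\Omega_2\cap\mathbb B_\Lambda(b)\end{array}\right\},$$
with $\inf\emptyset=\infty$.

We say that the *extremal principle holds with radii $(r_1,r_2)$* if there is $\Lambda>0$ such that $e(a_n,b_n)\to0$ for every pair of closed sets at distance one and every minimizing sequence. Let $\theta(X)$ be the supremum of those $r$ for which it holds with radii $(r,r)$, and let $\theta(X)=0$ if there are none.

We write $\partial_F$ for the Fréchet subdifferential. The following facts are known, and we include their short derivations. Part (b) is Lau's argument [10] in the form given by Borwein and Fitzpatrick [1].

**Theorem 2.1.** *Let $X$ be reflexive.*

(a) *Let $f,g$ be Lipschitz, let $\epsilon,\delta>0$, and suppose $f+g\ge f(u)+g(u)-\epsilon\delta$ on $\mathbb B_\delta(u)$. Then there are $u_1,u_2\in\mathbb B_\delta(u)$, $u_1^*\in\partial_Ff(u_1)$ and $u_2^*\in\partial_Fg(u_2)$ with $\|u_1^*+u_2^*\|\le3\epsilon$.*

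(b) *Let the norm be Kadec, $u\notin\Omega$ and $u^*\in\partial_Fd_\Omega(u)$. Then $u$ has a nearest point $a\in\Omega$ such that $u^*\in N^r(a;\Omega)$ for $0<r\le d_\Omega(u)$.*

For (a), Ekeland's principle [4] gives $u_0\in\mathbb B_{\delta/2}(u)$ that minimizes $f+g+2\epsilon\|\cdot-u_0\|$ on $\mathbb B_\delta(u)$. Apply the fuzzy sum rule in Asplund spaces [7] to these three Lipschitz summands.

For (b), take $a_n\in\Omega$ with $\|u-a_n\|\to d_\Omega(u)$. The inequality $d_\Omega(u+\lambda(a_n-u))\le(1-\lambda)\|u-a_n\|$, for small $\lambda>0$, gives $\liminf\langle u^*,u-a_n\rangle\ge d_\Omega(u)$. Also $\|u^*\|\le1$. Hence a weak limit $a$ of a subsequence satisfies $\langle u^*,u-a\rangle=\|u-a\|=d_\Omega(u)$. By the Kadec property the subsequence converges in norm, so $a\in\Omega$.

## 3. Extremal characterizations by the radius

We say that $X$ has *approximate edges* if there are $c>0$, $v_n,w_n\in\mathbb B$ and $p_n,q_n\in\mathbb B^*$ such that
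$$\|v_n-w_n\|\ge c,\qquad\|p_n-q_n\|\ge c,\qquad\langle p_n+q_n,v_n+w_n\rangle\to4 .$$
The model is an edge of a cube: a segment on the sphere that lies in two different supporting planes. Uniformly convex spaces and uniformly smooth spaces have no approximate edges.

A space that is not superreflexive has them. Indeed, by James [8], for each $\vartheta\in(0,1)$ it contains $z_1,z_2,z_3\in\mathbb B$ and admits $f_1,f_2,f_3\in\mathbb B^*$ with $\langle f_j,z_i\rangle=\vartheta$ for $j\le i$ and $\langle f_j,z_i\rangle=0$ for $j>i$. Use the vectors $z_2,z_3$ and the functionals $f_1,f_2$, and let $\vartheta\to1$.

The two parts of Theorem 2.1 combine as follows.

**Lemma 3.1.** *Let $X$ be reflexive and Kadec, let $g$ be Lipschitz, and let $r,\epsilon,\delta>0$. Suppose that $d_\Omega(u)\ge r+\delta$ and that $d_\Omega+g\ge d_\Omega(u)+g(u)-\epsilon\delta$ on $\mathbb B_\delta(u)$. Then there are $a\in\Omega$, $a^*\in N^r(a;\Omega)$, $u'\in\mathbb B_\delta(u)$ and $g^*\in\partial_Fg(u')$ with*
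$$\|a-u\|\le d_\Omega(u)+2\delta,\qquad\|a^*+g^*\|\le3\epsilon .$$

Here is the main result.

**Theorem 3.2.** *Let $X$ have a smooth norm, and let $r_1,r_2>0$.*

(i) *If $X$ is not reflexive, or its norm is not Kadec, then the extremal principle fails for all radii. Thus $\theta(X)=0$.*

(ii) *If $X$ is reflexive and Kadec and has approximate edges, then the principle holds when $r_1+r_2<1$ and fails when $r_1+r_2>1$. Thus $\theta(X)=1/2$.*

(iii) *If $X$ is reflexive and Kadec and has no approximate edges, then the principle holds when $\max\{r_1,r_2\}<1$ and fails when $\max\{r_1,r_2\}>1$. Thus $\theta(X)=1$.*

*The positive assertions hold with $\Lambda=2$ in* (ii) *and $\Lambda=5$ in* (iii). *Smoothness is needed only for the negative assertion in* (ii).

**Proof.** We treat (i), then the positive part of (ii), then the construction that completes (ii), and finally (iii).

**Proof of (i).** Fix $r\in(0,1]$. We find sets at distance one such that $\Omega_1$ has no normal of radius $r$ at any point.

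If $X$ is not reflexive, James' theorem gives a unit functional $f$ that does not attain its norm. Take $\Omega_1=\{f\le0\}$ and $\Omega_2=\{f\ge1\}$.

If $X$ is reflexive but not Kadec, we roughen a half-space, in the spirit of [9, 1]. There are unit vectors $v_n$ converging weakly to a unit vector $v$, with $\|v_n-v\|\ge c>0$. Choose unit functionals $f$ and $h_n$ with $f(v)=1$ and $h_n(v_n-v)\ge c$. After passing to a subsequence, $h_n\to h$ weakly. Then $g_n=h_n-h$ is bounded and weakly null, and $\liminf g_n(v_n)\ge c$. Put
$$\Omega_1=\bigcup_n\{z: f(z)\le-1/n,\ g_n(z)\le-rc/4\},\qquad\Omega_2=\{f\ge1\}.$$
The union is locally finite, so $\Omega_1$ is closed.

If $s>\max\{f(u),r/2\}$, then $u-sv_n\in\Omega_1$ for large $n$. Hence $d_{\Omega_1}(u)\le\max\{f(u),r/2\}$. Since $f<0$ on $\Omega_1$, the two sets are at distance one. If $d_{\Omega_1}(u)\ge r$, then
$$d_{\Omega_1}(u)\le f(u)<\|u-z\|\quad\text{for all }z\in\Omega_1,$$
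so $u$ has no nearest point in $\Omega_1$.

**The positive part of (ii).** Let $X$ be reflexive and Kadec, and suppose $\delta=(1-r_1-r_2)/4>0$. Let $(a,b)\in\Omega_1\times\Omega_2$ satisfy $\|a-b\|\le1+\eta$, where $0<\eta\le\delta$. Take $u\in[a,b]$ with $\|u-a\|=r_1+2\delta$. Then
$$d_{\Omega_1}(u)\ge1-\|u-b\|\ge r_1+\delta,\qquad d_{\Omega_2}(u)\ge1-\|u-a\|=r_2+2\delta .$$
The function $d_{\Omega_1}+d_{\Omega_2}$ is at least $1$ everywhere and at most $1+\eta$ at $u$.

Apply Theorem 2.1(a) with $\epsilon=\eta/\delta$, and then Theorem 2.1(b) to both subgradients. The resulting points of contact satisfy $\|a'-a\|\le2\|u-a\|+2\delta\le2$ and $\|b'-b\|\le2\|u-b\|+2\delta\le2$. So, with $\Lambda=2$,
$$e(a,b)\le\frac{12\,\eta}{1-r_1-r_2}.$$

**The negative part of (ii).** This is the content of the next proposition.

**Proposition 3.3.** *Let $X$ be smooth and have approximate edges. Let $r_1,r_2,\Lambda>0$ with $r_1+r_2>1$. Then there are closed sets at distance one and a minimizing sequence such that $\inf_ne(a_n,b_n)>0$.*

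In suitable coordinates the sets will approximate the creased saddles
$$t\le-\mu xy-\mu\rho_1|x|,\qquad t\ge1-\mu xy+\mu\rho_2|x| .$$
These stay at distance one because $\rho_1+\rho_2>1$. We replace their rulings by half-tangents to a narrow parabola, using disjoint sets of slopes for the two saddles. A ball of radius $r_i>\rho_i$ will be unable to reach the end of any half-tangent.

Decreasing the radii if necessary, we assume $r_1,r_2\le1$.

*Step 1: coordinates.* Take $v_n,w_n,p_n,q_n$ as in the definition, and $g_n\in\mathbb B^*$ with $g_n(v_n-w_n)\ge c$. Map $X$ into $\mathbb R^3$, with coordinates $(x,y,t)$, by
$$\left(\tfrac12(p_n-q_n),\ g_n,\ \tfrac12(p_n+q_n)\right).$$
Along a subsequence, the closures of the images of $\mathbb B$ converge in the Hausdorff metric to a symmetric compact convex set $K\subset\{|x|+|t|\le1\}$.

This set contains two different points of the form $(0,y,1)$, and a point with $x\ge c/2$. So $0$ is interior to $K$, and $K\cap\{t=1\}$ is a nondegenerate segment. Replacing $y$ by a fixed linear combination of $y$ and $t$, we arrange that
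$$K\subset\{|x|+|t|\le1\},\qquad K\cap\{t=1\}=\{0\}\times[-1,1]\times\{1\}. \tag{3.1}$$
By the convergence, for each $\eta\in(0,1/2]$ there is a bounded linear map $T:X\to\mathbb R^3$ with
$$(1-\eta)K\subset T(\operatorname{int}\mathbb B),\qquad T(\mathbb B)\subset(1+\eta)K. \tag{3.2}$$

Fix $M\ge1$ such that $|y|\le M$ on $K$ and $(1,0,m)\in MK$ for $|m|\le1$. Put $T_1=T$, and let $T_2$ be $T$ followed by the map $(x,y,t)\mapsto(-x,y,-t)$. Both maps are onto, and for $i=1,2$,
$$T_i(\mathbb B)\subset\{|x|+|t|\le1+\eta,\ |y|\le2M\}, \tag{3.3}$$
$$(0,y,-(1-\eta))\in T_i(\operatorname{int}\mathbb B)\quad\text{for }|y|\le1-\eta. \tag{3.4}$$

*Step 2: the half-tangents.* Choose $\sigma>0$ and positive $\rho_1,\rho_2\in\sigma\mathbb Z$ with
$$\rho_i+2\sigma<r_i,\qquad\rho_1+\rho_2>1 .$$
Put $\Gamma_1=\sigma\mathbb Z$, $\Gamma_2=\sigma/2+\sigma\mathbb Z$ and $\bar\rho=(1+\rho_1+\rho_2)/2$. By (3.1) and compactness, there is $\kappa\in(0,1)$ such that
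$$K\cap\{|y|\ge\bar\rho,\ t\ge1-\kappa\}=\emptyset. \tag{3.5}$$
Set
$$L=\Lambda+4,\qquad R=2M(L+2),\qquad\mu=\kappa/(6R^2).$$
In particular $\mu(R+1)\le1$. All these constants now stay fixed.

Let $\tau>0$ and $\eta=\mu\tau\sigma^2/4$. We take $\tau$ so small that
$$\eta\le\tfrac12,\qquad(1-\eta)r_i\ge\rho_i+2\sigma,\qquad\rho_1+\rho_2\ge(1+\eta)\bar\rho,$$
and we choose $T$ satisfying (3.2). Consider the parabola $\pi(x)=-\mu x^2/(2\tau)$ and its tangents
$$\ell_s(x)=\mu\left(\frac{\tau s^2}2-sx\right)=\pi(x)+\frac{\mu(x-\tau s)^2}{2\tau}. \tag{3.6}$$
For $\gamma\in\Gamma_i\cap[-R,R]$ and $\iota\in\{-1,1\}$, put $s=\gamma+\iota\rho_i\in\Gamma_i$ and define the *piece*
$$\{(x,y,t): |x|,|y|\le R,\quad\iota(x-\tau s)\ge0,\quad t\le\ell_s(x)-|y-\gamma|\}.$$
Let $S_i$ be the union of these finitely many pieces, and let $C_i=T_i^{-1}(S_i)$. The sets $C_i$ are closed.

*Step 3: the normals.* We claim that if $z\in C_i$, $\|z\|\le L$ and $z^*\in N^{r_i}(z;C_i)$, then there are $s\in\Gamma_i$ with $|s|\le R+1$, and $P\ge1/(4M)$, such that
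$$\langle z^*,w\rangle=P(\mu sx+t)\quad\text{whenever }T_iw=(x,0,t). \tag{3.7}$$

Let $u$ be a centre for $z^*$. Write $T_iu=(x_u,y_u,t_u)$ and $T_iz=(x_z,y_z,t_z)$. By (3.3), the first two coordinates of both points are at most $R-2$ in absolute value. Choose $\gamma_-,\gamma_+\in\Gamma_i$ with
$$\rho_i+\sigma\le y_u-\gamma_-\le\rho_i+2\sigma,\qquad\rho_i+\sigma\le\gamma_+-y_u\le\rho_i+2\sigma .$$
Put $s_-=\gamma_-+\rho_i$, $s_+=\gamma_+-\rho_i$ and $E=\max\{\ell_{s_-},\ell_{s_+}\}$. The function $E$ is $1$-Lipschitz. Since $s_+-s_-\ge2\sigma$, formula (3.6) gives
$$E\ge\pi+\mu\tau\sigma^2/2=\pi+2\eta. \tag{3.8}$$

If $x_u\ge\tau(s_-+s_+)/2$, then $E(x_u)=\ell_{s_-}(x_u)$ and $x_u\ge\tau s_-$. Otherwise $E(x_u)=\ell_{s_+}(x_u)$ and $x_u\le\tau s_+$. So for one $\gamma\in\{\gamma_-,\gamma_+\}$, the set $S_i$ contains every point $(x_u,\gamma,t)$ with $t\le E(x_u)$.

By (3.4), the point $(x_u,\gamma,t_u-(1-\eta)r_i)$ is the image of a point of $u+r_i\operatorname{int}\mathbb B$, so it is not in $S_i$. Therefore
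$$t_u-(1-\eta)r_i>E(x_u).$$
On the other hand, (3.3) gives $t_u-t_z+|x_u-x_z|\le(1+\eta)r_i$. Together with (3.8), these inequalities yield
$$t_z>E(x_u)+|x_u-x_z|-2\eta\ge E(x_z)-2\eta\ge\pi(x_z).$$

Take a piece containing $T_iz$, with parameter $s$. Then $\ell_s(x_z)\ge t_z>\pi(x_z)$, so $x_z\ne\tau s$. Thus small steps from $T_iz$ in the directions
$$\pm(1,0,-\mu s),\qquad(0,\pm1,-1)$$
stay in that piece. Moreover, $C_i$ is invariant under translation by $\ker T_i$.

By (2.1), $z^*$ factors through $T_i$, with coefficients $(\mu sP,Q,P)$ satisfying $|Q|\le P$. Finally, (3.3) gives $1=\|z^*\|\le P(1+\eta+2M)\le4MP$. This proves (3.7).

*Step 4: the distance.* On a piece we have $\iota x\ge|x|-2\tau|s|$ and $|s|\le2R$. Since $\mu R\le1$, we also have $-\mu\gamma x-|y-\gamma|\le-\mu xy$. Using $\mu(s^2/2+2\rho_i|s|)\le6\mu R^2\le1$, we obtain
$$t\le-\mu xy-\mu\rho_i|x|+\tau\quad\text{on }S_i. \tag{3.9}$$

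Choose $z_0$ with $Tz_0=(0,0,1+2\tau+\eta)$. By (3.2) we can take $\|z_0\|\le2$ for small $\tau$. Put
$$\Omega_1^\tau=C_1,\qquad\Omega_2^\tau=z_0+C_2 .$$
Let $a\in\Omega_1^\tau$ and $b\in\Omega_2^\tau$, with $Ta=(x,y,t)$ and $Tb=(x',y',t')$. By (3.9),
$$t'-t\ge1+\eta+\mu(xy-x'y')+\mu\rho_1|x|+\mu\rho_2|x'|. \tag{3.10}$$
We show that $\|b-a\|\ge1$.

Suppose first that $|y-y'|\le\rho_1+\rho_2$. The right side of (3.10) is at least
$$1+\eta+\mu|x|(\rho_1+\rho_2-|y-y'|)-\mu(R+1)|x-x'| .$$
Hence $|t'-t|+|x'-x|\ge1+\eta$, and (3.3) gives $\|b-a\|\ge1$.

Suppose next that $|y-y'|>\rho_1+\rho_2$. By (3.10),
$$t'-t\ge1+\eta-2\mu R^2\ge(1+\eta)(1-\kappa).$$
By (3.5), $T(b-a)\notin(1+\eta)K$. So $\|b-a\|>1$ by (3.2).

The ends of the half-tangents with $\gamma=0$ and $\gamma=\sigma/2$ give points of $T(\Omega_1^\tau)$ and $T(\Omega_2^\tau)$. As $\tau\to0$, these tend to $(0,0,0)$ and to $(0,\sigma/2,1)\in K$, respectively. Both sets $\Omega_i^\tau$ are invariant under $\ker T$. So (3.2) provides $a_\tau\in\Omega_1^\tau$ and $b_\tau\in\Omega_2^\tau$ with
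$$\|a_\tau\|\to0,\qquad\|b_\tau-a_\tau\|\to1 .$$
We may assume $\|a_\tau\|\le1$ and $\|b_\tau\|\le2$.

*Step 5: the error.* Let $a^*\in N^{r_1}(a';\Omega_1^\tau)$ and $b^*\in N^{r_2}(b';\Omega_2^\tau)$, where $\|a'-a_\tau\|\le\Lambda$ and $\|b'-b_\tau\|\le\Lambda$. Step 3 applies at $a'\in C_1$ and at $b'-z_0\in C_2$, giving pairs $(s_1,P_1)$ and $(s_2,P_2)$.

Choose $w$ with $Tw=(1,0,-\mu s_2)$ and $\|w\|\le2M$. By (3.7),
$$\langle b^*,w\rangle=0,\qquad\langle a^*,w\rangle=P_1\mu(s_1-s_2).$$
Since $s_i\in\Gamma_i$, we have $|s_1-s_2|\ge\sigma/2$. Therefore
$$\|a^*+b^*\|\ge\frac{\mu\sigma}{16M^2}, \tag{3.11}$$
and this bound does not depend on $\tau$.

To obtain a single pair of sets, take $\tau_n\to0$ and points $c_n\in X$ at mutual distances at least $3L$. Put
$$\Omega_i=\bigcup_n\left(c_n+(\Omega_i^{\tau_n}\cap L\mathbb B)\right),\qquad a_n=c_n+a_{\tau_n},\qquad b_n=c_n+b_{\tau_n}.$$
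These sets are closed and at distance one, and $(a_n,b_n)$ is minimizing.

Every touching ball involved in $e(a_n,b_n)$ lies in $c_n+L\mathbb B$. Its normal is therefore a normal of the same radius to $c_n+\Omega_i^{\tau_n}$. So (3.11) bounds $e(a_n,b_n)$ from below. This proves Proposition 3.3 and completes (ii).

**Proof of (iii).** For a unit functional $f$, the sets $f^{-1}(2\mathbb Z)$ and $f^{-1}(2\mathbb Z+1)$ are at distance one, and their distance functions are at most one. So neither has a normal of radius greater than one. This is the negative assertion.

For the positive assertion, fix $0<r<\lambda<1$ and take $r_1=r_2=r$. We first find normals that almost norm the difference of the two points.

**Proposition 3.4.** *Let $X$ be reflexive and Kadec, let $0<r<1$, and let $(a_n,b_n)$ be minimizing. For large $n$ there are $a_n^*\in N^r(a_n';\Omega_1)$ and $b_n^*\in N^r(b_n';\Omega_2)$, with $\|a_n'-a_n\|\le2$ and $\|b_n'-b_n\|\le2$, such that*
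$$\langle a_n^*,b_n-a_n\rangle\to1,\qquad\langle-b_n^*,b_n-a_n\rangle\to1 .$$

To see this, choose positive $\delta_n\to0$ with $\|a_n-b_n\|\le1+\delta_n^2$. Put $u_n=a_n+\lambda(b_n-a_n)$ and $g=\|b_n-\cdot\|$. The function $d_{\Omega_1}+g$ is at least $1$ everywhere and at most $1+\delta_n^2$ at $u_n$. In particular $d_{\Omega_1}(u_n)\to\lambda$.

Lemma 3.1, with $\epsilon=\delta=\delta_n$, gives a normal $a_n^*$ at a point within $2\lambda+o(1)$ of $a_n$. It differs by $o(1)$ from a unit functional that norms a vector of the form $(1-\lambda)(b_n-a_n)+o(1)$. This gives the first limit, and the second follows by symmetry.

Now assume that $X$ has no approximate edges, and let $\Lambda=5$. It suffices to prove
$$\liminf e(a_n,b_n)\le15\epsilon \tag{3.12}$$
for every $\epsilon\in(0,1)$ and every minimizing sequence, because this can be applied to all subsequences.

As observed above, $X$ is superreflexive. By Enflo's theorem and duality [6, 3], it has an equivalent uniformly smooth norm $|\cdot|\ge\|\cdot\|$. Let $D(z)$ be the derivative of $|\cdot|^2$ at $z$. There is $\omega\in(0,1]$ such that
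$$|z+h|^2\le|z|^2+\langle D(z),h\rangle+\epsilon\omega\quad\text{for }|z|\le2,\ \|h\|\le\omega. \tag{3.13}$$

Choose positive $\zeta_n\to0$ with $\|a_n-b_n\|\le1+\zeta_n^2$, and put $\delta_n=\omega\zeta_n$. On $\Omega_1\times\Omega_2\times X$ define
$$\Phi_n(a,b,z)=\|b-a+\zeta_nz\|+\zeta_n|z|^2+\zeta_n\|a-a_n\| .$$
Then $\Phi_n\ge1+\zeta_n(|z|^2-|z|+\|a-a_n\|)$. Choose $(\alpha_n,\beta_n,z_n)$ at which $\Phi_n$ is within $\epsilon\delta_n$ of its infimum and is at most $\Phi_n(a_n,b_n,0)$. For large $n$,
$$|z_n|\le2,\qquad\|\alpha_n-a_n\|\le\tfrac12 .$$
Put $v_n=\beta_n-\alpha_n+\zeta_nz_n$ and $p_n=-D(z_n)$. Then $\|v_n\|\to1$ and $\|\beta_n-b_n\|\le5/2+o(1)$.

Compare the chosen triple with $(a,b,z_n+h/\zeta_n)$ and use (3.13). For $a\in\Omega_1$, $b\in\Omega_2$ and $\|h\|\le\delta_n$, this gives
$$\|b-a+\zeta_nz_n+h\|\ge\|v_n\|+\langle p_n,h\rangle-2\epsilon\delta_n-\zeta_n\|a-\alpha_n\| .$$
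Put $u_n=\alpha_n+\lambda v_n$ and $w_n=\beta_n-\lambda v_n$. Take first $a=\alpha_n$ and then $b=\beta_n$. In each case, removing $(1-\lambda)v_n$ by the triangle inequality gives
$$d_{\Omega_2}(w_n-h)\ge\lambda\|v_n\|+\langle p_n,h\rangle-2\epsilon\delta_n, \tag{3.14}$$
$$\|u_n+h-a\|\ge\lambda\|v_n\|+\langle p_n,h\rangle-2\epsilon\delta_n-\zeta_n\|a-\alpha_n\|. \tag{3.15}$$
Note that $d_{\Omega_1}(u_n)$ and $d_{\Omega_2}(w_n)$ are at most $\lambda\|v_n\|$.

*Case 1.* Suppose that, for infinitely many $n$, every $a\in\Omega_1$ with $\|a-\alpha_n\|>\epsilon\omega$ satisfies $\|u_n-a\|\ge\lambda\|v_n\|+2\delta_n$.

For $\|h\|\le\delta_n$, such points are no closer to $u_n+h$ than $\alpha_n$ is. They can be ignored in computing the distance, so (3.15) gives
$$d_{\Omega_1}(u_n+h)\ge\lambda\|v_n\|+\langle p_n,h\rangle-3\epsilon\delta_n .$$
For large $n$, apply Lemma 3.1 to this inequality with $g=-p_n$, and to (3.14) with $g=p_n$. We obtain normals of radius $r$, at points within distance $2$ of $\alpha_n$ and $\beta_n$, with
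$$\|a^*-p_n\|\le9\epsilon,\qquad\|b^*+p_n\|\le6\epsilon .$$
This proves (3.12) in Case 1.

*Case 2.* Otherwise, for all large $n$ there is $\alpha_n'\in\Omega_1$ with
$$\|\alpha_n'-\alpha_n\|>\epsilon\omega,\qquad\|u_n-\alpha_n'\|<\lambda\|v_n\|+2\delta_n .$$
Put $v_n'=(u_n-\alpha_n')/\lambda$. Then $\limsup\|v_n'\|\le1$, $\|v_n'-v_n\|\ge\epsilon\omega$, and
$$\beta_n-\alpha_n'=(1-\lambda)v_n+\lambda v_n'+o(1).$$
Thus $(\alpha_n',\beta_n)$ is minimizing. Apply Proposition 3.4 to this sequence.

By the last formula, the values of $a_n^*$ and of $-b_n^*$ at both $v_n$ and $v_n'$ tend to $1$. Since there are no approximate edges, $\|a_n^*+b_n^*\|\to0$. Also $\|\alpha_n'-\alpha_n\|\le2\lambda+o(1)$, so the points of contact are eventually within distance $5$ of $a_n$ and $b_n$. This proves (3.12) and the theorem. $\square$

Under the hypotheses of [13], the theorem has the following consequences.

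**Corollary 3.5.** *Let the norm of $X$ be locally uniformly convex and Fréchet differentiable.*

(a) *$X$ is reflexive if and only if $\theta(X)\ge1/2$.*

(b) *If $X$ is reflexive but not superreflexive, then $\theta(X)=1/2$.*

(c) *If the norm is also uniformly convex or uniformly smooth, then $\theta(X)=1$.*

(d) *There is such a space, isomorphic to $\ell_2$, with $\theta(X)=1/2$.*

**Proof.** Locally uniformly convex norms are Kadec, so (a)–(c) follow from Theorem 3.2 and the observations at the start of this section.

For (d), let $X$ be the $\ell_2$-sum of the spaces $(\mathbb R^3,\|\cdot\|_n)$, $n\ge2$, where $\|\cdot\|_n$ is the $\ell_n$-norm. This space is isomorphic to $\ell_2$. Both $X$ and $X^*$ are locally uniformly convex, since $\ell_2$-sums preserve this property [11]. Hence the norm of $X$ is also Fréchet differentiable. In the $n$th summand, the vectors $3^{-1/n}(1,1,\pm1)$ and the first two coordinate functionals exhibit approximate edges. $\square$

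**Remark.** Let $X$ be smooth, reflexive and Kadec. Then $\theta(X\oplus_2X)=1$ if and only if $X$ is uniformly convex or uniformly smooth. All five properties pass to $X\oplus_2X$, which gives one direction.

If $X$ is neither uniformly convex nor uniformly smooth, there are $v_n,w_n,z_n\in\mathbb B$ and $p_n,q_n,f_n\in\mathbb B^*$ with $\|v_n-w_n\|$ and $\|p_n-q_n\|$ bounded away from zero, $f_n(v_n+w_n)\to2$ and $(p_n+q_n)(z_n)\to2$. After division by $\sqrt2$, the vectors $(v_n,z_n),(w_n,z_n)$ and the functionals $(f_n,p_n),(f_n,q_n)$ exhibit approximate edges.

**Remark.** The loss of the factor two comes from prescribing the minimizing sequence. In any reflexive Kadec space and for any $r<1$, every pair of closed sets at distance one has *some* minimizing sequence with $e(a_n,b_n)\to0$, for radii $(r,r)$ and $\Lambda=3$.

The proof uses a perturbed value function, as in Ekeland and Lebourg [5]. Let
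$$G(z)=\inf\{\|b-a+z\|:a\in\Omega_1,\ b\in\Omega_2\}.$$
By Theorem 2.1(a) with $g=0$, there are arbitrarily small $z$ with some $p\in\partial_FG(z)$. Given $\epsilon>0$, take a small $\delta$ such that $G(z+h)\ge G(z)+\langle p,h\rangle-\epsilon\delta$ for $\|h\|\le\delta$. Choose $(a,b)$ with $\|b-a+z\|\le G(z)+\epsilon\delta$.

Both $d_{\Omega_1}(b+z+h)$ and $d_{\Omega_2}(a-z-h)$ are at least $G(z+h)$. Lemma 3.1, applied at $b+z$ with $g=-p$ and at $a-z$ with $g=p$, gives $e(a,b)\le12\epsilon$. Now let $z$, $\delta$ and $\epsilon$ tend to zero.

**Remark.** Theorem 3.2 does not decide the boundary cases $r_1+r_2=1$ in (ii) and $\max\{r_1,r_2\}=1$ in (iii). Also, the sets and the lower bound in Proposition 3.3 depend on $\Lambda$. It therefore makes no assertion about points of contact whose distance from the prescribed sequence, measured in units of the gap, tends to infinity.

## References

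[1] J. M. Borwein and S. Fitzpatrick, 'Existence of nearest points in Banach spaces', *Canad. J. Math.* **41** (1989), 702–720.

[2] H. T. Bui and A. Y. Kruger, 'About extensions of the extremal principle', *Vietnam J. Math.* **46** (2018), 215–242.

[3] R. Deville, G. Godefroy and V. Zizler, *Smoothness and renormings in Banach spaces*, Pitman Monographs and Surveys in Pure and Applied Mathematics 64 (Longman, Harlow, 1993).

[4] I. Ekeland, 'On the variational principle', *J. Math. Anal. Appl.* **47** (1974), 324–353.

[5] I. Ekeland and G. Lebourg, 'Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces', *Trans. Amer. Math. Soc.* **224** (1976), 193–216.

[6] P. Enflo, 'Banach spaces which can be given an equivalent uniformly convex norm', *Israel J. Math.* **13** (1972), 281–288.

[7] M. Fabian, 'Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss', *Acta Univ. Carolin. Math. Phys.* **30** (1989), 51–56.

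[8] R. C. James, 'Some self-dual properties of normed linear spaces', in: *Symposium on Infinite-Dimensional Topology*, Annals of Mathematics Studies 69 (Princeton University Press, 1972), 159–175.

[9] S. V. Konjagin, 'Approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces', *Dokl. Akad. Nauk SSSR* **251** (1980), 276–280.

[10] K. S. Lau, 'Almost Chebyshev subsets in reflexive Banach spaces', *Indiana Univ. Math. J.* **27** (1978), 791–795.

[11] A. R. Lovaglia, 'Locally uniformly convex Banach spaces', *Trans. Amer. Math. Soc.* **78** (1955), 225–238.

[12] B. S. Mordukhovich and Y. Shao, 'Extremal characterizations of Asplund spaces', *Proc. Amer. Math. Soc.* **124** (1996), 197–205.

[13] X. Wang, 'Extremal characterizations of reflexive spaces', *J. Aust. Math. Soc.* **82** (2007), 429–439.

[14] X. Y. Zheng and K. F. Ng, 'A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization', *SIAM J. Optim.* **21** (2011), 886–911.
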